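# How Many Clusters Does a Router Need? Tight Regret for LLM Routing under a Workload Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A budgeted LLM router such as WISERouter groups queries into $J$ clusters and then paces its budget over $T$ rounds by adaptive linear programming (ALP). Existing guarantees take the clusters as given and compare the router with an oracle that sees only the clusters. We ask how much is lost against an oracle that sees the queries, when the clusters are chosen as well as possible. Let $W$ be the number of actions that this oracle uses, and let $q=J-W$. For known statistics and under margin conditions, the optimal regret is $\Theta(T)$ if $q<0$, $\Theta(\sqrt T)$ if $q=0$, and

$$\Theta\Big(\log T\cdot\big(T/\log^3T\big)^{1/(2q+2)}\Big)\qquad\text{uniformly over all }q\ge1 .$$

Thus $\Theta(\log T)$ clusters are necessary and sufficient for logarithmic regret, whereas equal-sized clusters must number $\Omega(\sqrt T/\log T)$. For each fixed $q\ge0$, ALP with its own best clustering has regret $\Theta(T^{1/(q+2)})$. It therefore needs twice as many spare clusters to reach the optimal exponent. As a special case, we obtain the optimal regret of the multi-secretary problem when candidates are seen only through $J$ grades.

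## 1 Introduction

Sending every query to the strongest language model is expensive, and operators usually hold one budget for a whole billing period. WISERouter, by Li, Gao and Lakshmanan [1], handles this in two stages. It first assigns each query to one of $J$ clusters. It then selects a model with ALP [2], which re-solves a linear program using the remaining budget per remaining round. With known statistics, ALP has regret $O(1)$ at most budgets and $O(\sqrt T)$ at finitely many *boundary* budgets, where the LP solution changes form.

This analysis leaves two gaps. First, it *does not charge for the clustering*. Its oracle sees the same clusters as the router, so a single uninformative cluster can have constant regret. Second, *boundary budgets are not accidents*. If a clustering loses no LP value, then each cluster has one best action, and these actions exhaust the budget exactly (Section 3.3). A lossless clustering thus always lands in the boundary case.

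Clusters therefore have two jobs. They identify the best model for each query, and they supply nearly indifferent queries on which fluctuations in spending can be corrected cheaply. This raises two questions: *(1) What is the least regret attainable with $J$ clusters? (2) Does ALP attain it?*

We answer both. Call a cluster *spare* if it is in excess of one per action used by the oracle. Table 1 shows the first few rates.

**Table 1.** Order of the regret under the best clustering. Each entry is both an upper and a lower bound.

| Spare clusters | 0 | 1 | 2 | 3 | $\Theta(\log T)$ |
|---|---|---|---|---|---|
| Best router | $T^{1/2}$ | $(T\log T)^{1/4}$ | $T^{1/6}\log^{1/2}T$ | $T^{1/8}\log^{5/8}T$ | $\log T$ |
| ALP | $T^{1/2}$ | $T^{1/3}$ | $T^{1/4}$ | $T^{1/5}$ | $\log T$ |

Our contributions are: (i) a clustering and a pacing rule, ZigZag, that attain the rate in the abstract; (ii) a lower bound for all clusterings and routers that matches this rate, including its logarithmic factor, with constants independent of $J$; and (iii) the exact rate of ALP for every fixed $J$.

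## 2 Related Work

**Cluster-Based LLM Routing.** The analyses in [1, 2] treat the finite context set as the true model. For a fixed objective without pacing, one group per winning model suffices, as noted in [3]. We show that these groups alone incur $\Theta(\sqrt T)$ regret once the budget is enforced. Qin et al. [4] also stop the router when it crosses the budget. Their resolution trade-off concerns learning the tail of the cost distribution.

**Online Resource Allocation.** The two ends of our range have classical counterparts. A single fixed price loses $O(\sqrt T)$ [5], and exactly observed continuous values give regret $\Theta(\log T)$ [6, 7]. With finitely many types, Arlotto and Gurvich [8] obtain bounded regret against hindsight, with a constant that deteriorates when a type is rare. Our lower bound exploits the same difficulty at many scales. Frequent re-solving can lose order $\sqrt T$ on degenerate instances [9], and gaps in the value distribution produce other rates [10, 11]. In these works the types are given. We know of no earlier tight bounds when $J$ types may be designed.

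**Coarse Controls.** Wilson [12] showed that $n$ priority classes lose $O(n^{-2})$ in static rationing. Kim and Randhawa [13] and Balseiro, Ma and Zhang [14] showed that two prices achieve cube-root losses, up to logarithms, in steady-state systems. The last phase of ZigZag uses their idea of switching between two rates. In [14], further stock-dependent prices do not improve the exponent. In our finite-horizon problem, every additional cluster does.

## 3 Preliminaries

### 3.1 Routing through a Clustering

There are $K$ models and a null action $0$. A query $X$ has potential rewards and costs $(Y(k),S(k))\in[0,1]^2$, with $Y(0)=S(0)=0$. Their conditional means are $u_k(X)$ and $c_k(X)$. Rounds are i.i.d. with a known law. We let $X$ contain an independent uniform seed, so randomized clusterings are included.

A *clustering* is a measurable map $\sigma$ from queries to $\{1,\dots,J\}$, and it may depend on $T$. We discard clusters of zero mass. Write $\pi_j$ for the mass of cluster $j$, and $u_{j,k},c_{j,k}$ for its mean rewards and costs. A *cluster rule* assigns a distribution over actions to each cluster.

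In round $t$, a *router* picks a cluster rule based on the full history $\mathcal F_{t-1}$ and applies it to $\sigma(X_t)$. This yields an action $A_t$, a reward $Y_t$ and a cost $S_t$. The balance starts at $b_0=B=\rho T$, with $\rho\in(0,1)$ fixed, and evolves as $b_t=b_{t-1}-S_t$. As in the algorithms of [1], models may be called only while the balance is positive. Hence $b_T>-1$.

Let $v$ be the largest mean reward of a randomized rule that sees $X$ itself and has mean cost at most $\rho$. The regret is

$$R=Tv-\mathbb E\sum_{t=1}^TY_t .$$

Let $R^*(T,J)$ be its infimum over all routers and all clusterings with at most $J$ clusters. We write $L=\log T$. Unless stated otherwise, positive constants $c,C$ and the threshold for "large $T$" depend only on the workload and on $\rho$.

### 3.2 Winners and Gaps

For a price $\lambda>0$, put $\phi=\max_k(u_k-\lambda c_k)$. The *gap* of action $k$ is $g_k=\phi-(u_k-\lambda c_k)$. Let $0=g_{(1)}\le g_{(2)}\le\cdots$ be the sorted gaps, and let the *winner* $a(X)$ be an action with zero gap. We assume that the following hold for some $\lambda,\Lambda,\gamma>0$.

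**(A1) Near-ties are rare.** For all $x,y>0$, we have $\mathbb P(g_{(2)}\le x)\le\Lambda x$ and, if $K\ge2$, $\mathbb P(g_{(2)}\le x,\ g_{(3)}\le y)\le\Lambda xy$.

**(A2) The price clears the budget.** The winner's cost $S(a(X))$ has mean $\rho$ and variance $\varsigma^2>0$.

**(A3) Marginal queries exist on both sides.** There are actions $k^-,k^+$ such that, for both signs and all $0<x\le\gamma$,

$$\mathbb P\big(a=k^\mp,\ \ c_{k^+}-c_{k^-}\ge\gamma,\ \ g_{k^\pm}\le x\big)\ge\gamma x .$$

One more condition is used only in the lower bound for ALP.

**(A4) Extra money is useful.** $\mathbb E[(u_{k^+}-u_{k^-})\mathbf 1\{a=k^-\}]>0$.

Let $W\ge2$ be the number of actions that win with positive probability, and let $q=J-W$. By (A2), the winner rule is optimal and $v=\mathbb E\phi+\lambda\rho$. Summing the identity $u_k=\phi-g_k+\lambda c_k$ over the rounds gives

$$R=\mathcal G+\lambda\,\mathbb Eb_T,\qquad\text{where }\ \mathcal G=\mathbb E\sum_tg_{A_t}(X_t).\tag{1}$$

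### 3.3 Adaptive Linear Programming

For $x>0$, let $v_\sigma(x)$ be the largest mean reward of a cluster rule with mean cost at most $x$. Set $v_\sigma(x)=0$ for $x\le0$. With balance $b>0$ and $\tau$ rounds left, ALP plays a rule that attains $v_\sigma(b/\tau)$.

Suppose that $v_\sigma(\rho)=v$. Then every optimal cluster rule has zero gap and spends exactly $\rho$. The winner is almost surely unique, so this rule is unique and deterministic. In the terminology of [1, 2], $\rho$ is then a boundary budget.

## 4 Our Method

Switching models on a cluster of nearly indifferent queries moves spending in one direction only. ZigZag gets both directions by *planning* to switch half of the cluster, after which it can switch more or fewer. Early in the horizon it uses thin clusters, which correct errors slowly and cheaply. It uses thicker ones as the deadline approaches.

### 4.1 Context Discretization

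Let $E_\pm=\{a=k^\mp,\ c_{k^+}-c_{k^-}\ge\gamma\}$. To *switch* a query in $E_\pm$ is to play $k^\pm$ on it. Measure subsets of $E_\pm$ by $d\nu=(c_{k^+}-c_{k^-})\,d\mathbb P$.

Order $E_\pm$ by increasing $g_{k^\pm}$, breaking ties with the seed. For $0\le z\le z_0:=\gamma^3$, let $E_\pm(z)$ be the initial segment of $\nu$-measure $z$. By (A3) this segment exists, and $g_{k^\pm}\le z/\gamma^2$ almost surely on it. Switching a subset of $E_\pm(z)$ of $\nu$-measure $w$ therefore has the following effect:

$$\text{the mean cost changes by }\pm w,\quad\text{and the mean gap grows by at most }wz/z_0.\tag{2}$$

Let $q\ge1$, and suppose that $\ell:=L/(q+1)$ exceeds a large constant $\ell_*$. Define

$$r=(T/\ell^3)^{1/(2q+2)},\qquad d_i=\sqrt T\,r^{-i},\qquad w_i=12\sqrt\ell/d_i,\qquad\varepsilon_i=(-1)^i\qquad(0\le i\le q).$$

Set $(d_{q+1},w_{q+1},\varepsilon_{q+1})=(d_q,w_q,\varepsilon_q)$.

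Split the horizon into consecutive phases $0,1,\dots,q+1$. Phase $i\ge1$ has $n_i=\lceil d_{i-1}d_i\rceil$ rounds, and phase $0$ has the rest. The *plan* is $\bar z_t=\varepsilon_iw_i/2$ in phase $i\ge1$ and $\bar z_t=0$ in phase $0$. Let $\mu=-T^{-1}\sum_t\bar z_t$.

The *base rule* plays the winner, except that it switches $E_{\operatorname{sgn}\mu}(|\mu|)$. Its mean cost is $\rho+\mu$, which offsets the plan. The spare clusters are the bands

$$\mathcal C_i=E_{\varepsilon_i}(2w_i)\setminus E_{\varepsilon_i}(w_i),\qquad1\le i\le q .$$

All other queries are grouped by their base action, which gives at most $W$ further clusters.

### 4.2 ZigZag Pacing

The variable $e_t$ records the cost noise that has not yet been corrected, and $s_t$ is a deterministic bound on its scale. We take $\operatorname{sgn}0=1$.

> **Algorithm 1: ZigZag**
>
> Set $e_0=0$ and $s_0=\sqrt T$. For $t=1,\dots,T$, while $b_{t-1}>0$, let $i$ be the current phase and do the following.
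>
> 1. Compute the feedback $y_t$.
>    - If $i=0$, set $y_t=0$ and $s_t=\sqrt T$.
>    - If $1\le i\le q$, set $y_t=2e_{t-1}/(d_is_{t-1})$ and $s_t=\max\{d_i,\ s_{t-1}-1/d_i\}$.
>    - If $i=q+1$, set $y_t=(w_q/2)\operatorname{sgn}e_{t-1}$.
> 2. Request extra spending $z_t=\bar z_t-y_t$.
> 3. Find the least $j\in\{1,\dots,q\}$ with $\varepsilon_jz_t\ge0$ and $w_j\ge|z_t|$. Play the base rule, but switch cluster $\mathcal C_j$ with probability $|z_t|/w_j$. If there is no such $j$, play the base rule and call the request *unserved*.
> 4. Observe $S_t$. Set $\zeta_t=S_t-\mathbb E[S_t\mid\mathcal F_{t-1}]$ and $e_t=e_{t-1}+\zeta_t-y_t$.

**Scope of the assumptions.** Condition (A1) holds whenever $(u_k-\lambda c_k)_{k=1}^K$ has a bounded density. In the multi-secretary problem, $K=1$ and $S(1)=1$. There (A1)–(A4) hold with $W=2$ if the value density is bounded, and is bounded away from zero near its $(1-\rho)$-quantile.

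We debit realized costs, whereas [1] debits cluster means. The two agree when each model has a flat price. Enforcing the balance is essential to our question: if the budget only had to hold in expectation, $W$ clusters would give zero regret.

## 5 Regret Analysis

**Defaults and deviations.** Fix any clustering and any router. Let $G_{j,k}=\mathbb E[g_k(X)\mid\sigma(X)=j]$. The *default* action $k_j$ of cluster $j$ minimizes $G_{j,k}$, and every pair $(j,k)$ with $k\ne k_j$ is a *deviation*. For a set $\mathcal D$ of deviations, let $N(\mathcal D)$ be the expected number of rounds in which one of them is played.

The next lemma says that clusters of total mass $m$ leave about $1/m$ units of noise uncorrected. One further deviation can remove most of the remainder only if it is used heavily, because it acts in one direction.

**Lemma 5.1 (Uncorrected noise).** *There are constants $\eta,m_*>0$ with the following property. Suppose that the default action differs from the winner with probability at most $\eta$. Let $\mathcal S$ be a set of clusters and put $m=T^{-1/2}+\sum_{j\in\mathcal S}\pi_j$. Let $\mathcal D$ either be empty, with $p=0$, or consist of one deviation in a cluster of mass $p$ outside $\mathcal S$. Let $\mathcal D'$ contain all other deviations outside $\mathcal S$, and write $N=N(\mathcal D)$. If $m+p\le m_*$, then*

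$$\Gamma:=\mathbb E|b_T|+N(\mathcal D')\ \ge\ \frac cm\exp\big(-C(mN+N^2/T)\big).$$

**Theorem 5.2 (Optimal regret with $J$ clusters).** *Assume (A1)–(A3). For all large $T$ and all $J\ge1$, with constants independent of $J$,*

$$R^*(T,J)=\begin{cases}\Theta(T),&q<0,\\ \Theta(\sqrt T),&q=0,\\ \Theta\big(L\,(T/L^3)^{1/(2q+2)}\big),&q\ge1.\end{cases}$$

**Proof sketch.** Each phase of ZigZag costs $O(\ell r)$, which gives the upper bound (Appendix B).

For the lower bound, a deviation in a cluster of mass $\pi$ has gap $\Omega(\pi)$. Sort the clusters by mass. By Lemma 5.1, the regret is at least of the order of the sum of the ratios between consecutive cumulative masses. At most $q+1$ such ratios must bridge the range from $T^{-1/2}$ to a constant, which gives the exponent. The logarithms arise because each cluster corrects cheaply in only one direction (Appendix C). ∎

**Regret of ALP.** Under ALP the ratio $b/\tau$ is a martingale near $\rho$, so it strays to both sides at every scale. ALP therefore needs a full sequence of clusters on each side.

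**Theorem 5.3.** *Assume (A1)–(A3) and let $q\ge0$.*

1. *Some clustering with at most $W+q$ clusters gives ALP regret at most $C(q+1)T^{1/(q+2)}$.*
2. *If (A4) also holds, there are $c_q>0$ and $T_q$ such that, for $T\ge T_q$, every such clustering gives ALP regret at least $c_qT^{1/(q+2)}$.*

The proof is in Appendix D.

**Consequences for cluster design.** Let $\pi_{\min}=\min_j\pi_j$. Appendix E proves the following.

**Corollary 5.4.** *Assume (A1)–(A3).*

1. *Regret $O(\log T)$ is attainable if and only if $J=\Omega(\log T)$.*
2. *Every router has regret $\Omega(\pi_{\min}\sqrt T)$. With equal masses, regret $O(\log T)$ therefore requires $J=\Omega(\sqrt T/\log T)$.*
3. *The online variant WR-Online of [1], whose prescribed exploration lasts at least $1/\pi_{\min}$ rounds, has regret $\Omega(T^{1/4})$ under every clustering.*

Part 3 refers to our query-level benchmark, which is stronger than the one used in [1].

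## 6 Conclusions and Limitations

We determined how the regret of a budgeted router depends on its number of clusters. One cluster per winning action identifies the best model. The remaining clusters serve to pace the budget, and thin bands of geometrically growing mass are an optimal choice for them. ALP needs twice as many spare clusters as the best router to reach the same exponent.

*Limitations.* The upper bounds assume known query-level statistics and tailor the clustering to $\rho$ and $T$. The lower bounds also apply to routers that learn over a fixed clustering. We treat a single budget and i.i.d. queries. We have not optimized constants and report no experiments.

## A Auxiliary Lemmas and Proof of Lemma 5.1

**Lemma A.1.**

(a) *The clusters that have a deviation with $G_{j,k}\le x$ have total mass at most $8\Lambda x$. In particular, every deviation satisfies $G_{j,k}\ge c\pi_j$.*

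(b) *Two distinct deviations in one cluster satisfy $G_{j,k}G_{j,l}\ge c\pi_j$.*

(c) *A rule with mean gap $x$ differs from the winner with probability at most $2\sqrt{\Lambda x}$.*

*Proof.* (a) In each such cluster, $\mathbb E[g_{(2)}\mid j]\le G_{j,k_j}+G_{j,k}\le2x$. By Markov's inequality, $g_{(2)}\le4x$ on at least half of their total mass. Now apply (A1).

(b) Say $G_{j,k}\le G_{j,l}$. Then $\mathbb E[g_{(2)}\mid j]\le2G_{j,k}$ and $\mathbb E[g_{(3)}\mid j]\le3G_{j,l}$. On at least half of the cluster, both $g_{(2)}\le8G_{j,k}$ and $g_{(3)}\le12G_{j,l}$. Apply (A1) again.

(c) The probability is at most $\Lambda y+x/y$ for every $y>0$. ∎

Let $p_*$ be the least positive value of $\mathbb P(a=k)$. Fix

$$\eta=\min\{\varsigma^2/8,\ p_*/4\},\qquad\kappa=\varsigma^2/4,\qquad m_*=\min\{\eta,\ \kappa/20\}.$$

The standard deviation is 1-Lipschitz in $L^2$. Hence

$$\text{a rule that differs from the winner with probability at most }2\eta\text{ has cost variance at least }\kappa.\tag{3}$$

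The next lemma is a standard change-of-measure estimate.

**Lemma A.2.** *Let $\zeta_1,\dots,\zeta_n$ be martingale differences with $|\zeta_t|\le1$ and conditional variances at least $\kappa'>0$. If $2\sqrt n\le y\le\kappa'n/2$, then*

$$\mathbb P\Big(\sum_t\zeta_t\ge y\ \Big|\ \mathcal F_0\Big)\ge\tfrac12\exp\big(-4y^2/(\kappa'^2n)\big).$$

*Proof.* Condition on $\mathcal F_0$ and put $\theta=2y/(\kappa'n)\le1$. The variable $D=\prod_t(1+\theta\zeta_t)$ is a probability density with $\mathbb ED^2\le e^{\theta^2n}$. Under the tilted law, each $\zeta_t$ has conditional mean at least $2y/n$ and conditional variance at most $1$. By Chebyshev's inequality, the event has tilted probability at least $1-n/y^2\ge3/4$. By Cauchy–Schwarz, its original probability is at least $(3/4)^2/\mathbb ED^2$. ∎

**Proof of Lemma 5.1.** Let $\tilde S_t$ be the cost obtained in round $t$ if every deviation in $\mathcal D'$ is replaced by the default. Put $U=\sum_t(\tilde S_t-\rho)$. Since $U=-b_T+\sum_t(\tilde S_t-S_t)$, we have $\mathbb E|U|\le\Gamma$.

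Let $\rho+\mu$ be the mean cost of the default rule, and write

$$\tilde S_t=\rho+\mu+\alpha_t+\beta_t+\zeta_t .$$

Here $\alpha_t$ and $\beta_t$ are the changes in conditional mean cost caused by deviations in $\mathcal S$ and in $\mathcal D$, respectively, and $\zeta_t$ is a martingale difference. We have $|\alpha_t|\le m$ and $\mathbb E\sum_t|\beta_t|\le N$. By (3), $\zeta_t$ has conditional variance at least $\kappa$. All the $\beta_t$ have the same deterministic sign. We treat $\beta_t\ge0$; the other case follows by negating every term.

We may assume $\Gamma\le1/m$. Put $M=N+1/m$ and $\tau=\min\{T,\lfloor M/m\rfloor\}$, so that $m\tau\le M$. Then

$$U=V+\sum_{t>T-\tau}(\alpha_t+\beta_t+\zeta_t),$$

where $V$ is $\mathcal F_{T-\tau}$-measurable. Conditioning on $\mathcal F_{T-\tau}$ gives $\mathbb E(-V-m\tau)_+\le\Gamma+N\le M$. So with probability at least $1/2$ we have $V\ge-3M$, and on that event

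$$U\ge\sum_{t>T-\tau}\zeta_t-4M.$$

We apply Lemma A.2 to the last $\tau$ rounds with $y=5M$. Its first condition holds because $\sqrt\tau\le\sqrt{M/m}\le M$. For the second, $N\le pT$ and $1/T\le m^2$ give $M/T\le m_*$. Hence $y/\tau\le\max\{5M/T,\ 10m\}\le\kappa/2$. Finally,

$$y^2/\tau\le25(M^2/T+2mM)\le C(1+mN+N^2/T).$$

Thus $U\ge M\ge1/m$ with probability at least $c\exp(-C(mN+N^2/T))$. Since $\Gamma\ge\mathbb E|U|$, the lemma follows. ∎

## B Proof of the Upper Bound in Theorem 5.2

**Removing the stopping rule.** Consider a virtual run that keeps calling models after the balance becomes nonpositive. Suppose that its conditional mean cost is at least $\rho/2$ in every round. Let $t^*$ be the first time with $b_t\le0$, or $T$ if there is none. In the virtual run,

$$\tfrac\rho2\,\mathbb E(T-t^*)\le\mathbb E\sum_{t>t^*}S_t\le\mathbb E|b_T|.$$

The real run loses at most $T-t^*$ reward relative to the virtual one. Identity (1) also holds for the virtual run. So, in terms of virtual quantities,

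$$R\le\mathcal G+(\lambda+2/\rho)\,\mathbb E|b_T|.\tag{4}$$

For $q=0$, cluster by winner and play the winner. Then $\mathcal G=0$ and $\mathbb E|b_T|\le\sqrt T$. For $q<0$, the bound $R\le T$ is trivial. We now analyze the virtual run of ZigZag with $q\ge1$ and $\ell\ge\ell_*$.

**The construction is well defined.** For large $\ell_*$ we have

$$e^{\ell/4}\le r\le e^{\ell/2},\qquad d_q=r\ell^{3/2}\ge2,\qquad w_q=\frac{12}{r\ell}\le\min\Big\{\frac{z_0}2,\frac\rho4\Big\}.$$

Moreover, $\sum_{i\ge1}n_i\le6T/r\le T$, and

$$T|\mu|\le12\sqrt\ell\sum_{i=0}^qd_i\le24\sqrt{\ell T}.$$

Hence $|\mu|\le w_1$. The bands are therefore disjoint from one another and from the set switched by the base rule. The conditional mean cost is always at least $\rho-2w_q\ge\rho/2$.

**Accounting.** Let $H_t=|z_t|w_j$ if band $j$ serves request $t$, and $H_t=|z_t|$ if the request is unserved. By (2),

$$\mathcal G\le\frac1{z_0}\Big(T\mu^2+2\sum_t\mathbb EH_t\Big).$$

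The choice of $\mu$ gives $-b_T=e_T-\sum_{t\text{ unserved}}z_t$. Therefore (4) yields

$$R\le C\Big(\ell+\sum_t\mathbb EH_t+\mathbb E|e_T|\Big).\tag{5}$$

**Concentration of the error.** We claim that, up to the end of phase $q$,

$$\mathbb E\exp(\xi e_t)\le\exp(\xi^2s_t^2/2)\qquad\text{for all }\xi\in\mathbb R.\tag{6}$$

In phase $0$ this follows from Hoeffding's lemma. In phase $i$, write $s=s_{t-1}$ and $d=d_i$, so that $s\ge d\ge2$. Then $e_t=(1-2/(ds))e_{t-1}+\zeta_t$. By Hoeffding's lemma and induction, its variance proxy is at most

$$(s-2/d)^2+1\le(s-1/d)^2\le s_t^2 .$$

This proves (6). Since $n_i/d_i\ge d_{i-1}$, phase $i$ ends with $s_t=d_i$.

**Phases $1$ to $q$.** By (6), the feedback $y_t$ in phase $i$ has variance proxy $4/d_i^2=w_i^2/(36\ell)$. Thus

$$\mathbb P(|y_t|>w_i/2)\le2e^{-4\ell},\qquad\mathbb Ey_t^4\le Cw_i^4 .$$

If $|y_t|\le w_i/2$, then a band of index at most $i$ serves the request, so $H_t\le w_i^2$.

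Otherwise put $x=\max\{|z_t|,w_i\}\le2|y_t|$. There are two cases.

- If $x\le w_q/r$, let $j\ge1$ be least with $w_j\ge x$. Then $j<q$, and one of the bands $j$ and $j+1$ has the right sign. Hence $H_t\le r^2x^2$.
- If $x>w_q/r=12/(\ell r^2)$, then $H_t\le x\le\ell r^2x^2$.

In both cases $H_t\le4e^{2\ell}y_t^2$. Cauchy–Schwarz now gives $\mathbb EH_t\le Cw_i^2$. So phase $i$ contributes at most $Cn_iw_i^2\le C\ell r$ to (5).

**The last phase.** Here $H_t\le w_q^2$, which contributes $O(\ell)$ in total. Put $\xi=w_q/2\le1/2$ and $F_t=\mathbb E\cosh(\xi e_t)$. For every real $x$,

$$\cosh(\xi|x|-\xi^2)\le e^{-\xi^2}\cosh(\xi x)+\sinh(\xi^2).$$

With Hoeffding's lemma, this gives $F_t\le e^{-\xi^2/2}F_{t-1}+2\xi^2$. By (6), the phase starts with $F\le\exp(\xi^2d_q^2/2)$, and it lasts at least $d_q^2$ rounds. Hence

$$F_T\le1+\frac{2\xi^2}{1-e^{-\xi^2/2}}\le6,\qquad\text{so}\qquad\mathbb E|e_T|\le6/\xi=\ell r .$$

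**Conclusion.** By (5), $R\le C(q+1)\ell r=CLr$. Since $(q+1)^{3/(2q+2)}\le2$, we have $r\le2(T/L^3)^{1/(2q+2)}$, which is the claimed bound.

If $L/(q+1)<\ell_*$, use only $\lfloor L/\ell_*\rfloor-1$ spare clusters. Then $\ell_*\le\ell\le2\ell_*$ and $R=O(L)$, which is again within the claimed bound. ∎

## C Proof of the Lower Bound in Theorem 5.2

Put $\bar R=\mathcal G+\mathbb E|b_T|$. Since $b_T>-1$, identity (1) gives $R\ge c\bar R-2\lambda$. All the claimed bounds diverge with $T$, so it suffices to prove them for $\bar R$.

Suppose that the default differs from the winner with probability greater than $\eta$. The default rule minimizes the mean gap, so Lemma A.1(c) gives $\mathcal G\ge cT$, and we are done. This covers $q<0$, because some winning action is then no cluster's default. From now on we may apply Lemma 5.1.

**Step 1: A logarithmic bound.** Let $x_*\le1$ be a small constant, and let $T^{-1/2}\le x\le x_*$. Take $\mathcal S$ to be the set of clusters in Lemma A.1(a), and take $\mathcal D=\emptyset$. Then $m\le(1+8\Lambda)x$, so

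$$\mathbb E|b_T|+N(\{\text{deviations with }G_{j,k}>x\})\ge c/x .$$

Integrating over $x$ gives $\bar R\ge cL$.

**Step 2: Ratios of masses.** Order the clusters so that $\pi_1\le\pi_2\le\cdots$, and put

$$\pi_0=0,\qquad m_i=T^{-1/2}+\pi_1+\dots+\pi_i,\qquad r_i=m_{i+1}/m_i .$$

Let $n$ be the largest index with $m_n\le m_*$. For each winning action, the clusters with that default have total mass at least $p_*-\eta>m_*$, so one of them has index above $n$. Hence

$$n\le q,\qquad\prod_{i=0}^nr_i\ge m_*\sqrt T.\tag{7}$$

Let $\Gamma_i$ be $\mathbb E|b_T|$ plus the expected number of deviations played in clusters of index above $i$. In the following sum, a deviation in cluster $j$ has total weight at most $\pi_j$. So Lemma A.1(a) gives

$$\sum_{i=0}^n(\pi_{i+1}-\pi_i)\,\Gamma_i\le C\bar R.\tag{8}$$

Lemma 5.1 gives $\Gamma_i\ge c/m_i$ for $i\le n$. Also $\pi_{i+1}-\pi_i\ge(m_{i+1}-2m_i)_+$. Thus $\sum_{i=0}^n(r_i-2)_+\le C\bar R$.

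If $n=0$, this gives $\bar R\ge c\sqrt T$, which is enough for every $q\ge0$. In particular, the case $q=0$ is proved.

Now let $n\ge1$, and in this appendix put $\ell=L/(n+1)$ and $r=e^{\ell/2}$. Since $n\le q$, it suffices to prove $\bar R\ge cL(T/L^3)^{1/(2n+2)}$. Step 1 does this when $\ell$ is bounded, so we assume that $\ell$ exceeds a large constant. Then $n+1\le L$, and Step 1 gives $\sum_ir_i\le C\bar R$. We will prove

$$\bar R\ge c(n+1)\,r\,\ell^{\,1-3/(2n+2)},\tag{9}$$

which implies the desired bound because $\ell\le L$.

**Step 3: One-sided corrections.** Let $\ell_i=1+\log r_i$. Define $f_n=1$ and, for $i<n$,

$$f_i=\min\big\{\ell_{i+1},\ m_i\sqrt{T\ell_{i+1}}\big\}\ge1 .$$

We claim that

$$\sum_{i=0}^nr_if_i\le C\bar R.\tag{10}$$

The term $i=n$, and the terms with $r_i<2$ or $r_{i+1}<4$, sum to at most $C\sum_ir_i$. Consider any other $i$.

Apply Lemma 5.1 with $\mathcal S=\{1,\dots,i\}$, taking for $\mathcal D$ the deviation of least gap in cluster $i+1$. Let $N'$ be the expected number of other deviations played in that cluster, so that $\Gamma=N'+\Gamma_{i+1}$. By Lemma A.1(b), each of those deviations has gap at least $c\sqrt{\pi_{i+1}}$. Together with Lemma A.1(a) and (8), this shows that the quantities

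$$Q_i=\pi_{i+1}N+\sqrt{\pi_{i+1}}\,N'+(\pi_{i+2}-\pi_{i+1})\,\Gamma_{i+1}$$

sum to at most $C\bar R$.

Since $r_i\ge2$, we have $\pi_{i+1}\ge m_{i+1}/2$. Since $m_{i+2}\le2$ and $r_{i+1}\ge4$, the other two coefficients in $Q_i$ are at least $\frac12m_{i+1}\sqrt{r_{i+1}}$. With $x=m_iN$, Lemma 5.1 therefore gives

$$Q_i\ge\frac{r_i}2\left[x+c\sqrt{r_{i+1}}\,\exp\Big(-C\Big(x+\frac{x^2}{m_i^2T}\Big)\Big)\right].$$

If the exponential is at least $r_{i+1}^{-1/4}$, then the bracket is at least $cr_{i+1}^{1/4}\ge c'\ell_{i+1}$. Otherwise $x+x^2/(m_i^2T)\ge c\ell_{i+1}$, which gives $x\ge c'f_i$. In both cases $Q_i\ge cr_if_i$. This proves (10).

**Step 4: Optimizing over the masses.** We may assume $\sum_ir_i\le(n+1)r\ell$, since otherwise (9) already holds. Put $x_i=\log(r_i/r)$. Jensen's inequality gives

$$\sum_i(x_i)_+\le\sum_i\log(1+r_i/r)\le(n+1)\log(1+\ell),$$

and (7) gives $\sum_ix_i\ge\log m_*$. Hence $\sum_i(-x_i)_+\le2(n+1)\log\ell$.

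Call $i$ *bad* if $\log r_i<\ell/4$, that is, if $x_i<-\ell/4$. The number $\beta$ of bad indices is at most $8(n+1)(\log\ell)/\ell$.

Suppose that $1\le i<n$ and that neither $i-1$ nor $i+1$ is bad. Then $m_i\sqrt T\ge r_{i-1}\ge\sqrt\ell$, so $f_i\ge\ell/4$. Similarly, $f_0\ge\sqrt{\ell/4}$ unless index $1$ is bad. Each bad index affects at most two of these factors. Therefore

$$\prod_if_i\ge(\ell/4)^{\,n-1/2-2\beta}.$$

By (7) and the AM–GM inequality,

$$\sum_ir_if_i\ge(n+1)\,m_*\,r\,(\ell/4)^{\,1-3/(2n+2)-16(\log\ell)/\ell}.$$

Since $(\log\ell)^2/\ell$ is bounded, this and (10) give (9). ∎

## D Proof of Theorem 5.3

Define $h(z)=v+\lambda z-v_\sigma(\rho+z)$. A cluster rule with mean cost $\rho+z$ and mean gap $x$ has mean reward $v+\lambda z-x$. Consequently, for $z>-\rho$:

- $h$ is nonnegative and convex;
- $h(z)$ is at most the gap of any cluster rule that spends exactly $\rho+z$;
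- an optimal rule at budget $\rho+z$ has gap at most $h(z)$.

Monotonicity of $v_\sigma$ and mixing with the null action also give

$$h(z)\le h(0)+(\lambda+1/\rho)|z|\qquad\text{for all }z\in\mathbb R.\tag{11}$$

Let $\zeta_t=S_t-\mathbb E[S_t\mid\mathcal F_{t-1}]$. For $0\le t<T$, define

$$Z_t=\frac{b_t}{T-t}-\rho,\qquad M_t=-\sum_{s\le t}\frac{\zeta_s}{T-s}.$$

Then $Z_t-Z_{t-1}=(\rho+Z_{t-1}-S_t)/(T-t)$.

### D.1 Upper Bound

While ALP is running, its conditional mean cost is at most $\rho+Z_{t-1}$. So $Z_t\ge M_t$ up to and including the first time at which $b_t\le0$. Afterwards $M_t$ is constant and $\rho+M_t\le0$. Thus $v_\sigma(\rho+Z_t)\ge v_\sigma(\rho+M_t)$ always. Since $\mathbb EM_t=0$,

$$R\le\sum_{t<T}\mathbb Eh(M_t).$$

By Hoeffding's lemma, $M_t$ has variance proxy at most $1/(T-t)$. Hence $\sum_t\mathbb E|M_t|\le2\sqrt T$. Also, for $x>0$,

$$\sum_t\mathbb E\big[|M_t|\mathbf 1\{|M_t|\ge x\}\big]\le2\sum_t\mathbb E(|M_t|-x/2)_+\le4\int_{x/2}^\infty\sum_{\tau\ge1}e^{-\tau y^2/2}\,dy\le\frac{16}x.\tag{12}$$

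For $q=0$, cluster by winner. Then $h(0)=0$, and (11) gives $R\le C\sqrt T$.

For $q\ge1$, put $r=T^{1/(q+2)}$, $n=\lceil q/2\rceil$ and $x_i=\min\{z_0,\rho/2\}\,r^{-i}$. The spare clusters are $E_\pm(x_i)\setminus E_\pm(x_{i+1})$ for $1\le i<n$, together with $E_+(x_n)$ and $E_-(x_n)$. If $q$ is odd, merge the last two. Group the other queries by winner.

If $x_{i+1}\le|z|\le x_i$ with $1\le i<n$, we can spend exactly $\rho+z$ by switching $E_{\operatorname{sgn}z}(x_{i+1})$ and a fraction of the next band. If $|z|\le x_n$, we randomize in the innermost clusters. That has gap at most $Ch_0(z)$, where $h_0(z)=x_n|z|$ for even $q$ and $h_0(z)=x_n^2$ for odd $q$. By (2), and by (11) when $|z|\ge x_1$,

$$h(z)\le Ch_0(z)+C\sum_{i=1}^nx_{i-1}|z|\,\mathbf 1\{|z|\ge x_i\}.$$

By (12), each term of the sum contributes at most $Cr$ to the regret. The first term contributes $C\sqrt T\,x_n\le Cr$ for even $q$, and $CTx_n^2\le Cr$ for odd $q$. ∎

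### D.2 Lower Bound

In this subsection, constants may depend on $q$. Put $\hat R=R+\lambda+2/\rho\ge1$. We may assume $\hat R\le\sqrt T$.

**Regret from one state.** Fix $t$ and let $\tau=T-t$. On the event $\{Z_t\ge-\rho/2\}$, the remaining spend is at most $b_t+1$. The conditional expected future reward is therefore at most

$$\tau v_\sigma\big((b_t+1)/\tau\big)\le\tau v_\sigma(b_t/\tau)+2/\rho .$$

So the conditional expectation of the future gaps plus $\lambda b_T$ is at least $\tau h(Z_t)-2/\rho$ on this event. It is at least $-\lambda$ everywhere. By (1),

$$\tau\,\mathbb E\big[h(Z_t)\mathbf 1\{Z_t\ge-\rho/2\}\big]\le\hat R.\tag{13}$$

Taking $t=0$ gives $h(0)\le\hat R/T\le T^{-1/2}$.

**The budget binds near $\rho$.** By Lemma A.1(c), the default differs from the winner with probability $o(1)$. In particular, its mean cost is $\rho+\mu$ with $\mu=o(1)$.

Replace the default $k^-$ by $k^+$ in every cluster where it occurs. By (A4), the resulting rule has reward at least $v+c$. Since $v_\sigma(\rho+z)\le v+\lambda z$, there is a constant $z_1\in(0,\rho/2]$ such that every optimal rule spends exactly $\rho+z$ when $|z|\le z_1$. Indeed, a rule with slack could be improved by mixing in the rule just described.

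After decreasing $z_1$, the bounds (11), Lemma A.1(c) and (3) show that these optimal rules have cost variance at least $\kappa$. Also, $Z_t=M_t$ up to and including the first exit from $[-z_1,z_1]$.

**ALP visits both sides.** We claim that, for a constant $z_2\in(0,z_1]$,

$$h(z),\ h(-z)\le C\hat Rz^2\qquad\text{whenever }2T^{-1/2}\le z\le z_2.\tag{14}$$

Let $\tau=\lceil z^{-2}\rceil\le T/2$. Define $M'$ like $M$, but with $\zeta_t$ replaced by independent fair signs after the first exit. Then $\mathbb E(M'_t)^2\le2/(T-t)$, so $|M'_{T-2\tau}|\le2/\sqrt\tau$ with probability at least $3/4$.

The next $\tau$ increments of $\tau M'$ are bounded by $1$ and have conditional variance at least $\kappa/4$. Apply Lemma A.2 with $y=4\sqrt\tau$. For either sign, it gives $\mathbb P(\pm M'_{T-\tau}\ge z)\ge c_1$ for a constant $c_1>0$.

By Doob's inequality, an exit by time $T-\tau$ has probability at most $2/(\tau z_1^2)$. This is at most $c_1/2$ if $z_2$ is small. Therefore $\mathbb P(z\le\pm Z_{T-\tau}\le z_1)\ge c_1/2$. On that event, convexity gives $h(Z_{T-\tau})\ge h(\pm z)-h(0)$. Now (13) implies (14).

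**Counting clusters.** Order the clusters and define $n\le q$ as in Step 2 of Appendix C. Put $\Pi_i=\pi_1+\dots+\pi_i$ and $\mu'=|\mu|+T^{-1/2}$. Define

$$\psi_\pm(i)=\min\Big(\{1\}\cup\{G_{j,k}:\ j>i,\ \pm(c_{j,k}-c_{j,k_j})>0\}\Big),\qquad P_i=\psi_+(i)\,\psi_-(i).$$

The first $i$ clusters can change the mean cost by at most $\Pi_i$. Any further change requires deviations of the appropriate sign in later clusters. Hence, for $|z|\le z_1$,

$$h(z)\ge\psi_\pm(i)\,\big(\pm(z-\mu)-\Pi_i\big).\tag{15}$$

Taking $z=\pm2(\Pi_i+\mu')$ and using (14) gives

$$\psi_\pm(i)\le C\hat R\,(\Pi_i+\mu').\tag{16}$$

If this $|z|$ exceeds $z_2$, then (16) still holds, because $\psi_\pm\le1\le\hat R$.

Let $i_0$ be the largest index with $\Pi_{i_0}\le\mu'/4$. Since $\mu'=o(1)$, we have $i_0\le n$. By (16), both factors of $P_{i_0}$ are at most $C\hat R\mu'$. If $|\mu|\le T^{-1/2}$, this gives

$$P_{i_0}\le C\hat R^2/T.\tag{17}$$

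Otherwise $|\mu|\ge\mu'/2$, and (15) at $z=0$ bounds one factor by $4\hat R/(T\mu')$. So (17) holds in that case too.

For $i>i_0$ we have $\Pi_i+\mu'\le5J\pi_i$, so (16) gives $\psi_\pm(i)\le C\hat R\pi_i$. We claim that $P_i\le C\hat RP_{i-1}$.

- If neither factor changes between $i-1$ and $i$, the claim is immediate.
- If exactly one factor changes, its value at $i-1$ is attained in cluster $i$. That value is at least $c\pi_i$ by Lemma A.1(a).
- If both factors change, then $P_{i-1}\ge c\pi_i$ by Lemma A.1(b), while $P_i\le\psi_+(i)\le C\hat R\pi_i$.

Finally, $\pi_{n+1}\ge(m_*-T^{-1/2})/J$, so $P_n\ge c$ by Lemma A.1(a). Combining these bounds,

$$c\le P_n\le(C\hat R)^{n-i_0}\cdot C\hat R^2/T\le C\hat R^{\,q+2}/T .$$

Hence $R\ge c_qT^{1/(q+2)}$ for large $T$. ∎

## E Proof of Corollary 5.4

Part 1 follows from Theorem 5.2, because $(T/L^3)^{1/(2q+2)}$ is bounded exactly when $q=\Omega(L)$.

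For Part 2, Appendix C shows that either $\bar R\ge cT$, or (8) holds with $\Gamma_0\ge c\sqrt T$. In the second case, the term $i=0$ of (8) gives $\bar R\ge c\pi_{\min}\sqrt T$. Since $\bar R\ge cL$ always, we also have $R\ge c\bar R$ for large $T$.

For Part 3, WR-Online explores by calling the least-used model in the current cluster, with ties broken at random. The budget cannot stop it in the first $\lfloor B\rfloor$ rounds. By symmetry, its action in each exploration round among these is uniform over the models and independent of the query. Each such round has mean gap $K^{-1}\sum_{k\ge1}\mathbb Eg_k$, which is positive because $W\ge2$ and the winner is almost surely unique. Together with Part 2, this gives

$$R\ge c\max\big\{\min\{1/\pi_{\min},\,T\},\ \pi_{\min}\sqrt T\big\}\ge cT^{1/4}.\qquad∎$$
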